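\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Wup}{W_{\mathrm{up}}}
\newcommand{\Wdn}{W_{\mathrm{down}}}
\newcommand{\Vup}{V_{\mathrm{up}}}
\newcommand{\Vdn}{V_{\mathrm{down}}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
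\newcommand{\Lip}{\operatorname{Lip}}

\title{Can Depth Absorb a Skip Connection?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A residual block with ReLU or GELU activation can almost never be rewritten without its skip at the same width. Mijoski and Karbevski proved this for one bias-free block and left compositions of blocks open. We treat compositions, with or without biases, and find that the two activations behave differently. For GELU, under explicit generic hypotheses, a residual network of width $N$ on $\R^d$ equals a residual-free network of width $N$ and \emph{any} depth if and only if each block absorbs its own skip. For almost all weights the least residual-free width is exactly $N+d$. For ReLU, absorption is a measure-zero event at every depth if and only if $N<2d$. Once $N\ge2d$, every sufficiently deep residual architecture has an open set of weights whose function is computed without skips at the same depth and at width $2d$.
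\end{abstract}

\section{Introduction}

Residual networks \citep{he2016} and Transformers \citep{vaswani2017} stack many blocks of the form $x\mapsto x+\MLP(x)$. \citet{mijoski2026} asked whether the skips can be removed without changing the function or the width. For bias-free gated activations such as SwiGLU, and for homogeneous ones of degree other than one, they ruled this out at every depth. For ungated ReLU and GELU their main theorem concerns one bias-free block $x\mapsto x+\Wdn\,\sigma(\Wup x)$ of width $N$ on $\R^d$. Under a non-degeneracy hypothesis, this block is a residual-free MLP of width $N$ exactly when
\begin{equation}\label{eq:cond}
\Wdn[:,S]\,\Wup[S,:]=-I_d\qquad\text{for some }S\subseteq\{1,\dots,N\}.
\end{equation}
Using a count of \citet{grillo2026}, they also showed that a generic block needs width $N+d$. They left both the deep ungated case and the biased case open.

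We study these cases. Given residual blocks $f_1,\dots,f_L$ of width $N$, when are there residual-free blocks $h_1,\dots,h_K$ of width $N$ with
\begin{equation}\label{eq:absorb}
f_L\circ\cdots\circ f_1=h_K\circ\cdots\circ h_1\quad\text{on }\R^d\,?
\end{equation}
The difficulty is that the two sides need not agree at any intermediate layer. The right side might spread one residual block over several of its own, or introduce an error in one block and cancel it later. We allow any $K$ and assume nothing about the weights of the $h_k$.

\paragraph{Relation to identifiability.}
Equation~\eqref{eq:absorb} asks which identities hold between different networks. For deep $\tanh$-type networks this was studied by \citet{fefferman1994} and \citet{vlacic2021} through the complex poles of the activation, and GELU has no poles. Other results cover generic analytic activations \citep{zhang2024}, polynomial activations without skips \citep{kohn2026} and with them \citep{dahlgren2026}, and the symmetries of one hidden layer \citep{theiss2026}. For residual-free ReLU networks, \citet{grillo2026} construct open sets of identifiable parameters. To our knowledge, no earlier result decides whether \eqref{eq:absorb} fails almost everywhere for ReLU or GELU when $L\ge2$.

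\paragraph{Contributions.}
For GELU we extend the characterization \eqref{eq:cond} to all depths $L$ and $K$ and to biases (Theorem~\ref{thm:gelu}), and deduce that the generic width is $N+d$ (Corollary~\ref{cor:generic}). The main tool is a description of all linear relations among deep GELU neurons (Theorem~\ref{thm:free}). At equal depth the same width is needed by fully connected networks (Proposition~\ref{prop:fc}). For ReLU we show that the measure-zero conclusion extends to all depths exactly when $N<2d$ (Theorem~\ref{thm:relu}), so it fails at the customary $N=4d$. The counterexample comes from an exact factorization into one-neuron blocks (Theorem~\ref{thm:factor}), and it necessarily involves blocks that are not surjective (Proposition~\ref{prop:onto}). The appendices contain the proofs.

\section{Setup}

Throughout, $N\ge d\ge2$ and $\sigma$ is $\relu(z)=\max(z,0)$ or $\gelu(z)=z\Phi(z)$, where $\Phi$ is the standard normal distribution function. A \emph{residual block} of width $N$ and a \emph{plain block} of width $M$ are maps $\R^d\to\R^d$ of the forms
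\[
f(x)=x+\Wdn\,\sigma(\Wup x+b)+c,\qquad h(x)=\Vdn\,\sigma(\Vup x+b')+c',
\]
with $N$ and $M$ hidden neurons respectively. We write $w_i^\top$ for the rows of $\Wup$ and $a_i$ for the columns of $\Wdn$, so that $\Wdn[:,S]\,\Wup[S,:]=\sum_{i\in S}a_iw_i^\top$.

\paragraph{Problem setup.}
A \emph{residual network} is $F=f_L\circ\cdots\circ f_1$ with all blocks of width $N$. A \emph{plain network} is $H=h_K\circ\cdots\circ h_1$ with blocks of widths $M_1,\dots,M_K$. Its depth is $K$ and its width is $\max_kM_k$; adding zero neurons makes the width any larger number. We put $F_\ell=f_\ell\circ\cdots\circ f_1$ and $H_k=h_k\circ\cdots\circ h_1$, with $F_0=H_0=\id$. Every result holds in two settings: all biases free, or all biases zero. The parameter space $\Theta$ of $F$ carries Lebesgue measure in either setting.

A residual block is \emph{non-degenerate} if $\Wup$ and $\Wdn$ have rank $d$, all $w_i$ and $a_i$ are non-zero, and $(w_i,b_i)\ne\pm(w_j,b_j)$ for $i\ne j$. It is \emph{irreducible} if the $N\times N$ matrix $\Wup\Wdn$ is irreducible, that is, if no non-empty proper subset $I$ of the neurons has $w_i^\top a_j=0$ for all $i\in I$ and $j\notin I$. Both properties hold almost everywhere.

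\paragraph{Sign flips.}
Both activations obey
\begin{equation}\label{eq:sign}
\sigma(-z)=\sigma(z)-z.
\end{equation}
For a set $S$ of neurons put $J_S:=I_d+\sum_{i\in S}a_iw_i^\top$, and let $\varepsilon_i$ be $-1$ on $S$ and $+1$ elsewhere. Then
\begin{equation}\label{eq:flip}
f(x)=\sum_{i=1}^Na_i\,\sigma\bigl(\varepsilon_i(w_i^\top x+b_i)\bigr)+J_Sx+c+\sum_{i\in S}b_ia_i.
\end{equation}
This is the absorption mechanism of \citet{mijoski2026}. We measure how much of the skip survives it by $\rho(f):=\min_S\rank J_S$. Condition \eqref{eq:cond} reads $\rho(f)=0$. Almost everywhere $\rho(f)=d$, because each polynomial $\det J_S$ takes the value $1$ at $\Wdn=0$.

\section{GELU: an exact characterization at every depth}\label{sec:gelu}

A plain GELU network that computes $F$ has to reproduce the residual stream of $F$, one block at a time.

\begin{theorem}[Deep absorption, GELU]\label{thm:gelu}
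Let $\sigma=\gelu$ and let $f_1,\dots,f_L$ be non-degenerate and irreducible. Suppose a plain network $H$, of any depth and widths, equals $F$. Then there are indices $k_1<\dots<k_L$ such that, for each $\ell$, the maps $H_{k_\ell-1}$ and $H_{k_\ell}$ are invertible affine images of $F_{\ell-1}$ and $F_\ell$ respectively, and
\[
M_{k_\ell}\ge N+\rho(f_\ell).
\]
Consequently, $F$ is computed by a plain network of width $N$ and some depth if and only if every $f_\ell$ satisfies \eqref{eq:cond}. In that case depth $L$ suffices.
\end{theorem}

Both networks are analytic, so it is enough to assume that they agree on a non-empty open set. Irreducibility cannot be dropped. If a set $I$ violates it, the block is a composition of two narrower residual blocks: first the neurons outside $I$, then those in $I$. When both parts have at least $2d$ neurons, each factor is a plain block of width $N$, since $x=\sigma(x)-\sigma(-x)$.

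\paragraph{Why the blocks cannot cooperate.}
Errors cannot cancel across layers in unexpected ways, because \eqref{eq:sign} generates every linear relation among GELU neurons. Let $\cN$ be the smallest vector space of functions $\R^d\to\R$ that contains the affine functions and is closed under $u\mapsto\sigma(u)$. It contains the pre-activations and outputs of all GELU networks, whatever their depth, biases and skips.

\begin{theorem}[Independence of GELU neurons]\label{thm:free}
Let $\sigma=\gelu$, and let $U$ consist of exactly one of $u$ and $-u$ for each non-constant $u\in\cN$. Then the functions $1,x_1,\dots,x_d$ and $\sigma(u)$, $u\in U$, form a basis of $\cN$.
\end{theorem}

We prove this by showing that the gates $\Phi(u)$ are algebraically independent. The argument adapts the differential method of \citet{ax1971}, in the Lie-algebraic form developed by \citet{blazquez2021}.

A dimension count then gives Theorem~\ref{thm:gelu}. Cut $H$ after any block. Only $d$ functions cross the cut, so the part of $H$ after it spans a space of limited dimension, and the output $F$ together with the neurons of that part already fills this space. It follows that if this part computes one neuron of $f_\ell$, it computes all neurons of $f_\ell,\dots,f_L$. Every cut of $H$ therefore falls between two blocks of $F$.

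\begin{corollary}[Generic width]\label{cor:generic}
Let $\sigma=\gelu$ and $L\ge1$. For almost every $\theta\in\Theta$, the least width of a plain network of any depth that computes $F$ is $N+d$, and the least total number of neurons is $L(N+d)$.
\end{corollary}

Plain blocks communicate through $\R^d$. At equal depth we can remove this bottleneck, and irreducibility is no longer needed. A \emph{fully connected network} with hidden widths $M_1,\dots,M_K$ is a map $A_{K+1}\circ\sigma\circ A_K\circ\cdots\circ\sigma\circ A_1$, where the $A_k$ are arbitrary affine maps of the corresponding sizes (linear maps in the bias-free setting).

\begin{proposition}[Fully connected networks]\label{prop:fc}
Let $\sigma=\gelu$ and let $f_1,\dots,f_L$ be non-degenerate. If a fully connected network with $K\le L$ hidden layers computes $F$, then $K=L$ and $M_\ell\ge N+\rho(f_\ell)$ for every $\ell$.
\end{proposition}

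\section{ReLU: a threshold at width $2d$}\label{sec:relu}

For one block, ReLU and GELU obey the same criterion. For deep networks the ReLU analogue of Corollary~\ref{cor:generic} is false, even when the two depths are equal.

\begin{theorem}[Deep absorption, ReLU]\label{thm:relu}
Let $\sigma=\relu$.
\begin{enumerate}
\item[(i)] If $N<2d$, then for every $L$ and almost every $\theta\in\Theta$, no plain network of width $N$ and any depth computes $F$.
\item[(ii)] If $N\ge2d$, there is $L_0=L_0(d,N)$ with the following property. For every $L\ge L_0$ there is a non-empty open set of $\theta\in\Theta$ for which $F$ is computed by a plain network of depth $L$ and width $2d$, and hence by one of depth $L$ and width $N$.
\end{enumerate}
\end{theorem}

\paragraph{Where the open set comes from.}
ReLU satisfies many identities besides \eqref{eq:sign}, and they let a wide block be split into narrow ones. Call a map \emph{piecewise linear} (PL) if it is continuous and is affine on each of finitely many polyhedra that cover its domain. A \emph{bend} is an invertible one-neuron residual block, $x\mapsto x+a\,\relu(w^\top x+b)$ with $w\neq0$ and $1+w^\top a>0$. Lipschitz constants refer to the Euclidean norm.

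\begin{theorem}[Exact factorization]\label{thm:factor}
Every PL map $g:\R^d\to\R^d$ with $\Lip(g-\id)<1$ is a finite composition of bends and invertible affine maps. If $g$ is positively homogeneous, the factors can be taken without biases. The least width of a plain ReLU network that computes $g$ is $2d$.
\end{theorem}

One-neuron residual blocks are known to \emph{approximate} general functions \citep{lin2018}, and \citet{bartlett2018} factor smooth bi-Lipschitz maps into near-identity maps of unrestricted form. Theorem~\ref{thm:factor} gives equality on all of $\R^d$ with one neuron per factor.

To prove Theorem~\ref{thm:relu}(ii), we let the first $d$ residual blocks approximately fold $\R^d$ onto an orthant, on which all later neurons are inactive. These properties survive perturbation of all the weights. We then factor the perturbed folds by Theorem~\ref{thm:factor}, and spend the depth of the inactive blocks on the factors. The next result shows that some failure of surjectivity is unavoidable in such an example.

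\begin{proposition}[Surjective blocks]\label{prop:onto}
Let $\sigma=\relu$. For almost every $\theta\in\Theta$ such that $f_1,\dots,f_{L-1}$ are surjective, every plain network computing $F$ satisfies
\[
M_1+\dots+M_K\ge LN+(K-1)\,d/2.
\]
In particular, if $L\ge2$, none has width $N$ and depth at most $L$.
\end{proposition}

Blocks with $\|\Wdn\|\,\|\Wup\|<1$ are surjective. So for $N\ge2d$ and large $L$, the weights that can be absorbed at equal width and depth have positive measure, and so do those that cannot.

\section{Discussion}

\paragraph{The role of depth.}
Take a generic residual network with small weights, and allow the plain network any depth. With ReLU the least width is $2d$, however large $N$ is (Theorem~\ref{thm:factor}). With GELU it is $N+d$ (Corollary~\ref{cor:generic}). The one-block theory cannot see this difference, since it depends only on the identity \eqref{eq:sign} that the two activations share.

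\paragraph{The role of the bottleneck.}
Theorem~\ref{thm:gelu} keeps the $d$-dimensional interface between blocks and allows any depth. Proposition~\ref{prop:fc} drops the interface and bounds the depth. One of the two restrictions is needed. A fully connected network can evaluate the neurons of $F$ one per layer, a standard device \citep[see][]{hanin2017}, using $2d$ neurons for the stream and $2d$ for a running sum. This gives width $4d+1$ for every $N$.

\paragraph{Open problems.}
Our proof gives no explicit value of $L_0$. In particular, for ReLU with $N\ge2d$ and $L=K=2$, we do not know whether non-surjective blocks allow absorption on an open set. For generic surjective ReLU blocks and $K=L$, we place the least width only between $N+(1-1/L)d/2$ and $N+d$. We have not treated normalization layers or the $\tanh$ approximation of GELU.

\appendix

\section{Proofs for Section~\ref{sec:gelu}}

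\subsection{Sufficiency (both activations)}\label{sec:suff}

These are the constructions of \citet{mijoski2026}, with biases added. If $J_S=0$, then \eqref{eq:flip} displays $f$ as a plain block of width $N$. If $\rank\Wup=d$, choose a set $I$ of $d$ neurons with $\Wup[I,:]$ invertible and put $u=\Wup[I,:]x+b_I$. Then
\[
x=\Wup[I,:]^{-1}\bigl(\sigma(u)-\sigma(-u)-b_I\bigr).
\]
The neurons $\sigma(u)$ are already present in $f$, so $f$ is a plain block of width $N+d$. Neither construction introduces a bias when $f$ has none.

In the rest of this appendix, $\sigma=\gelu$.

\subsection{Proof of Theorem~\ref{thm:free}}

We use Liouville's theorem that $e^{-z^2}$ has no elementary antiderivative \citep[see][]{rosenlicht1972}. It implies that $\Phi$ is transcendental over $\R(z,\Phi'(z))$, so $z,\Phi'(z),\Phi(z)$ are algebraically independent over $\R$. The image of a non-constant analytic function $u:\R^d\to\R$ contains an interval. Hence $u,\Phi'(u),\Phi(u)$ are algebraically independent, and so are $u,e^u$.

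\begin{lemma}\label{lem:alg}
Let $u_1,\dots,u_n:\R^d\to\R$ be non-constant, with $u_i\ne\pm u_j$ for $i\ne j$, and put $p_j=\Phi(u_j)$. Suppose $u_j\in\R[x_1,\dots,x_d,p_1,\dots,p_{j-1}]$ for every $j$. Then $x_1,\dots,x_d,p_1,\dots,p_n$ are algebraically independent over $\R$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being clear. Put $q_j=\Phi'(u_j)$, and let $\FF$ be the field generated over $\R$ by all $x_i$, $p_j$ and $q_j$, inside the fraction field of the real-analytic functions on $\R^d$. The partial derivatives satisfy
\begin{equation}\label{eq:chain}
\partial_ip_j=q_j\,\partial_iu_j,\qquad\partial_iq_j=-u_jq_j\,\partial_iu_j,
\end{equation}
so, by induction on $j$, they map $\FF$ to itself. An element killed by all $\partial_i$ is a real constant.

Let $\cD$ be the $\FF$-vector space of $\R$-linear derivations of $\FF$, and $\cD_0$ the subspace of those that kill $x_1,\dots,x_d$. In characteristic zero, a derivation can be prescribed freely on algebraically independent elements, and a derivation that kills a subfield kills every element algebraic over it. It therefore suffices to find $D\in\cD_0$ with $Dp_j=0$ for $j<n$ and $Dp_n=1$.

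\emph{Step 1: two families of forms.} Define $\FF$-linear maps $\cD\to\FF$ by
\[
\omega_j(D)=\frac{Dq_j}{q_j}+u_j\,Du_j,\qquad\eta_j(D)=Dp_j-q_j\,Du_j-p_j\,\omega_j(D).
\]
By \eqref{eq:chain} they vanish on every $\partial_i$. Viewed as differential forms, they satisfy $d\omega_j=0$ and, since $dq_j=q_j(\omega_j-u_j\,du_j)$,
\[
d\eta_j=-dq_j\wedge du_j-dp_j\wedge\omega_j=\omega_j\wedge(dp_j-q_j\,du_j)=\omega_j\wedge\eta_j.
\]
Evaluated on $D,D'\in\cD$, these identities read
\begin{equation}\label{eq:mc}
\begin{aligned}
\omega_j([D,D'])&=D\omega_j(D')-D'\omega_j(D),\\
\eta_j([D,D'])&=D\eta_j(D')-D'\eta_j(D)-\omega_j(D)\eta_j(D')+\omega_j(D')\eta_j(D).
\end{aligned}
\end{equation}

\emph{Step 2: reduction to real vectors.} Let $\mu=(\omega_1,\dots,\omega_n,\eta_1,\dots,\eta_n):\cD\to\FF^{2n}$. Since $D-\sum_i(Dx_i)\partial_i\in\cD_0$ for each $D\in\cD$, we have $\mu(\cD)=\mu(\cD_0)$. By \eqref{eq:mc}, $\partial_i\mu(D)=\mu([\partial_i,D])$, so the subspace $\mu(\cD)$ is stable under every $\partial_i$. Take its basis in reduced row echelon form. A partial derivative of a basis vector lies in $\mu(\cD)$ and vanishes in all pivot positions, so it is zero. The basis is therefore real, and
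\[
\fg:=\mu(\cD)\cap\R^{2n}
\]
spans $\mu(\cD)$ over $\FF$. Write elements of $\fg$ as $(\alpha,\beta)\in\R^n\times\R^n$, and let $\odot$ be the entrywise product. Derivations kill real constants, so \eqref{eq:mc} gives
\begin{equation}\label{eq:bracket}
(\alpha,\beta),(\alpha',\beta')\in\fg\quad\Longrightarrow\quad(0,\ \alpha\odot\beta'-\alpha'\odot\beta)\in\fg.
\end{equation}

\emph{Step 3: some $(0,\gamma)\in\fg$ has $\gamma_n\ne0$.} The elements $u_n,q_n,p_n$ are algebraically independent, so $(\omega_n,\eta_n):\cD\to\FF^2$ is onto. By Step 2, $(\alpha,\beta)\mapsto(\alpha_n,\beta_n)$ maps $\fg$ onto $\R^2$. Apply \eqref{eq:bracket} to preimages of $(1,0)$ and $(0,1)$.

\emph{Step 4: some $(\alpha,\beta)\in\fg$ has $\alpha_j\ne\alpha_n$ for all $j<n$.} Fix $j<n$ and let $v=\frac12(u_n-u_j)(u_n+u_j)$. Both factors are non-zero elements of $\R[x_1,\dots,x_d,p_1,\dots,p_{n-1}]$, which is a polynomial ring by the induction hypothesis. If $v$ were constant, both factors would be constant, and so would $u_n$. Hence $v$ is non-constant, and $v$ and $e^v=q_j/q_n$ are algebraically independent. Choose $D\in\cD$ with $Dv=0$ and $D(e^v)=e^v$. Then
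\[
\omega_j(D)-\omega_n(D)=D(e^v)/e^v-Dv=1.
\]
By Step 2, the functional $\alpha_j-\alpha_n$ does not vanish identically on $\fg$. The claim follows because a real vector space is not a finite union of proper subspaces.

\emph{Step 5: conclusion.} Take $\gamma$ and $\alpha$ from Steps 3 and 4. By \eqref{eq:bracket}, the space $\{\gamma':(0,\gamma')\in\fg\}$ is stable under $\diag(\alpha)$. It therefore contains $\prod_{j<n}(\diag(\alpha)-\alpha_jI_n)\gamma$, which is a non-zero multiple of the $n$-th unit vector. So some $D\in\cD_0$ has $\omega_j(D)=0$ and $Dp_j-q_jDu_j=\delta_{jn}$ for all $j$. If $D$ kills $p_1,\dots,p_{j-1}$, then it kills $u_j$, and so $Dp_j=\delta_{jn}$. Induction on $j$ shows that $D$ is the required derivation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Call a sequence $u_1,\dots,u_n$ \emph{admissible} if $u_j\in V_{j-1}$ for all $j$, where
\[
V_j:=\spn\{1,x_1,\dots,x_d,\sigma(u_1),\dots,\sigma(u_j)\}.
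\]
Concatenations of admissible sequences are admissible. So the union of the spaces $V_n$ over all admissible sequences is a vector space closed under $\sigma$, and it equals $\cN$. Also, every finite subset of $U$ occurs within one admissible sequence.

By \eqref{eq:sign}, negating a term changes no $V_j$. Deleting a constant or repeated term preserves admissibility and the final space. We may thus assume that the $u_j$ are distinct elements of $U$, which proves that the given family spans $\cN$. Such a sequence satisfies the hypotheses of Lemma~\ref{lem:alg}, because $\sigma(u_j)=u_jp_j$. In the resulting polynomial ring, $\sigma(u_j)$ has degree one in $p_j$, while no element of $V_{j-1}$ involves $p_j$. So $\sigma(u_j)\notin V_{j-1}$ for every $j$, which proves independence.
\end{proof}

\subsection{The residual stream}

Index the $LN$ neurons of $F$ by $s$ and $t$, and let $\ell(t)$ be the block containing $t$. The pre-activation of $t$, as a function of the input of $F$, is $u_t=w_t^\top F_{\ell(t)-1}+b_t\in\cN$. For $m\le\ell$,
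\begin{equation}\label{eq:stream}
F_\ell=F_m+\sum_{m<\ell(s)\le\ell}a_s\,\sigma(u_s)+\const.
\end{equation}
Let $X_\ell$ be the span of $1$ and the coordinates of $F_\ell$. All blocks are assumed non-degenerate.

\begin{lemma}\label{lem:stream}
The $u_t$ are non-constant and pairwise distinct up to sign, so $U$ can be chosen to contain them all. For this $U$ and each $0\le\ell\le L$, the family $\cB_\ell$ formed by $1$, the coordinates of $F_\ell$, and the $\sigma(u)$ with $u\in U$ is a basis of $\cN$. The spaces $X_0,\dots,X_L$ are distinct and have dimension $d+1$.
\end{lemma}

\begin{proof}
Assume the first claim for the blocks before $\ell$, and let $\ell(t)=\ell$. By Theorem~\ref{thm:free}, the coefficients in
\[
u_t=w_t^\top x+\sum_{\ell(s)<\ell}(w_t^\top a_s)\,\sigma(u_s)+\const
\]
are unique. As $w_t\ne0$, the function $u_t$ is non-constant. If $u_t=\pm u_{t'}$ with $\ell(t')=\ell$, then $w_t=\pm w_{t'}$, hence $b_t=\pm b_{t'}$ with the same sign, and so $t=t'$. If $\ell\ge2$, the columns of block $\ell-1$ span $\R^d$, so some $\sigma(u_s)$ with $\ell(s)=\ell-1$ occurs in $u_t$. It occurs in no pre-activation of an earlier block. This proves the first claim.

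Theorem~\ref{thm:free} says that $\cB_0$ is a basis. By \eqref{eq:stream}, $\cB_\ell$ arises from it by adding to each $x_i$ a combination of $1$ and the $\sigma(u)$, so $\cB_\ell$ is a basis too. Finally, in the basis $\cB_0$ the neurons of block $\ell$ occur in $F_\ell$ and in no $F_m$ with $m<\ell$.
\end{proof}

We fix this $U$. For every $v\in\cN$, the function $\sigma(v)$ is a constant, or it is $\sigma(u)$ or $\sigma(u)-u$ with $u=\pm v\in U$.

\begin{lemma}\label{lem:count}
Let $v_1,\dots,v_M\in\cN$ and $Z=\spn\{1,\sigma(v_1),\dots,\sigma(v_M)\}$. Suppose that $X_\ell\subseteq Z$, and that for each $t$ in block $\ell$ one of $\pm u_t$ is among the $v_j$. Then $M\ge N+\rho(f_\ell)$.
\end{lemma}

\begin{proof}
Choose signs with $\varepsilon_tu_t\in\{v_1,\dots,v_M\}$ and let $S=\{t:\varepsilon_t=-1\}$. By \eqref{eq:flip}, the coordinates of $J_SF_{\ell-1}$ lie in $Z$. The functions $1$, the coordinates of $F_{\ell-1}$, and the $N$ functions $\sigma(\varepsilon_tu_t)$ are linearly independent, because $\cB_{\ell-1}$ is a basis and $\sigma(\varepsilon_tu_t)-\sigma(u_t)\in X_{\ell-1}$. Hence $1+M\ge\dim Z\ge1+\rank J_S+N$.
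\end{proof}

\subsection{Proofs of Theorem~\ref{thm:gelu} and Corollary~\ref{cor:generic}}

\begin{proof}[Proof of Theorem~\ref{thm:gelu}]
For $0\le k\le K$, let $Y_k$ be the span of $1$ and the coordinates of $H_k$. The pre-activations of block $k$ of $H$, as functions of the input, lie in $Y_{k-1}$. Let $T_k$ be the set of $u\in U$ such that $u$ or $-u$ is a pre-activation of one of the blocks $k+1,\dots,K$, and put
\[
B_k:=Y_k+\spn\sigma(T_k).
\]

\emph{Step 1: the dimension count.} Let $j>k$ and suppose $Y_{j-1}\subseteq B_k$. Then each pre-activation $v$ of block $j$ lies in $B_k$. By \eqref{eq:sign} so does $\sigma(v)$, and hence $Y_j\subseteq B_k$. By induction on $j$, the space $B_k$ contains $T_k$ and $Y_K=X_L$. Now $\dim B_k\le d+1+|T_k|$ by definition, while $X_L+\spn\sigma(T_k)$ has exactly this dimension because $\cB_L$ is a basis. Therefore
\begin{equation}\label{eq:tight}
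T_k\subseteq B_k=X_L\oplus\spn\sigma(T_k),\qquad\dim Y_k=d+1.
\end{equation}

\emph{Step 2: each cut of $H$ falls between blocks of $F$.} Let $I_k=\{t:u_t\in T_k\}$. By \eqref{eq:stream}, the expansion of $u_t$ in $\cB_L$ is
\[
u_t=w_t^\top F_L-\sum_{\ell(s)\ge\ell(t)}(w_t^\top a_s)\,\sigma(u_s)+\const.
\]
If $t\in I_k$, then \eqref{eq:tight} forces $s\in I_k$ whenever $\ell(s)\ge\ell(t)$ and $w_t^\top a_s\ne0$. By irreducibility, $I_k$ contains every block that it meets. It then also meets every later block, because $w_t\ne0$ and the columns of each block span $\R^d$. Hence
\[
I_k=\{t:\ell(t)>m(k)\}\qquad\text{for some }m(k)\in\{0,\dots,L\}.
\]
The function $m$ is non-decreasing, and $m(K)=L$ since $T_K=\emptyset$. Also $m(0)=0$, because $B_0$ contains the coordinates of $x=F_L-\sum_sa_s\sigma(u_s)+\const$ and every $a_s$ is non-zero.

\emph{Step 3: the input of block $k_\ell$.} For $1\le\ell\le L$, let $k_\ell$ be the least $k$ with $m(k)\ge\ell$. For each $t$ in block $\ell$ of $F$ we have $u_t\in T_{k_\ell-1}\setminus T_{k_\ell}$, so one of $\pm u_t$ is a pre-activation of block $k_\ell$ of $H$. These $u_t$, together with $1$, span $X_{\ell-1}$, since $\rank\Wup=d$. Thus $X_{\ell-1}\subseteq Y_{k_\ell-1}$, and comparing dimensions gives $Y_{k_\ell-1}=X_{\ell-1}$. The spaces $X_{\ell-1}$ are distinct, so $k_1<\dots<k_L$, and therefore $m(k_\ell)=\ell$.

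\emph{Step 4: the output of block $k_\ell$.} Write $k=k_\ell$. Since $m(k)=\ell$, equations \eqref{eq:stream} and \eqref{eq:tight} give
\begin{equation}\label{eq:first}
Y_k\subseteq B_k=X_\ell\oplus\spn\sigma(T_k).
\end{equation}
A non-constant element of $X_{\ell-1}$ has the form
\[
w^\top F_{\ell-1}+\const=w^\top F_\ell-\sum_{\ell(s)=\ell}(w^\top a_s)\,\sigma(u_s)+\const,\qquad w\ne0.
\]
Some coefficient $w^\top a_s$ is non-zero, and the corresponding $u_s$ is not in $T_k$. So this element is not in $B_k$. As $T_k\subseteq B_k$, we obtain $T_k\cap X_{\ell-1}=\emptyset$.

The same display shows that $X_{\ell-1}\subseteq X_\ell+\spn\sigma(U\cap X_{\ell-1})$. The pre-activations of block $k$ lie in $X_{\ell-1}$ by Step 3, so \eqref{eq:sign} gives
\begin{equation}\label{eq:second}
Y_k\subseteq X_\ell\oplus\spn\sigma(U\cap X_{\ell-1}).
\end{equation}
Comparing \eqref{eq:first} and \eqref{eq:second} in the basis $\cB_\ell$ yields $Y_k\subseteq X_\ell$. Equality follows from \eqref{eq:tight}.

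The equalities $Y_{k_\ell-1}=X_{\ell-1}$ and $Y_{k_\ell}=X_\ell$, between spaces of dimension $d+1$, are the asserted affine relations. Lemma~\ref{lem:count}, applied to the pre-activations of block $k_\ell$, gives $M_{k_\ell}\ge N+\rho(f_\ell)$. Width $N$ thus forces $\rho(f_\ell)=0$ for all $\ell$. The converse is Appendix~\ref{sec:suff}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Almost everywhere, all blocks are non-degenerate and irreducible and have $\rho=d$. Theorem~\ref{thm:gelu} then provides $L$ distinct blocks of width at least $N+d$. Appendix~\ref{sec:suff} attains both bounds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fc}}

Let $\cN_{-1}$ be the constants, $\cN_0$ the affine functions, and $\cN_k=\cN_{k-1}+\spn\sigma(\cN_{k-1})$ for $k\ge1$. By \eqref{eq:sign} and induction, $\cN_k$ is spanned by $\cN_0$ and $\sigma(U\cap\cN_{k-1})$ for all $k\ge0$. All expansions below are in the basis $\cB_0$.

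We claim that if $\ell(t)=\ell$, then $u_t\notin\cN_{\ell-2}$, so that $\sigma(u_t)$ occurs in no element of $\cN_{\ell-1}$. For $\ell=1$ this holds because $u_t$ is non-constant. For $\ell\ge2$, some $\sigma(u_s)$ with $\ell(s)=\ell-1$ occurs in $u_t$, and the claim follows by induction.

Let $Z_0=\cN_0$, and let $Z_k\subseteq\cN_k$ be spanned by $1$ and the outputs of hidden layer $k$ of the fully connected network. Then $X_L\subseteq Z_K$. The neurons of block $L$ occur in $F_L$, so $K\ge L$, and thus $K=L$.

Now suppose $X_\ell\subseteq Z_\ell$ with $\ell\ge1$. The pre-activations $v_j$ of layer $\ell$ lie in $Z_{\ell-1}\subseteq\cN_{\ell-1}$. For $t$ in block $\ell$, the function $\sigma(u_t)$ occurs in $F_\ell$, hence in some $\sigma(v_j)$. By the claim it does not occur in $v_j$, so $v_j=\pm u_t$. Lemma~\ref{lem:count} gives $M_\ell\ge N+\rho(f_\ell)$. Moreover, all these $u_t$ lie in $Z_{\ell-1}$, so $X_{\ell-1}\subseteq Z_{\ell-1}$. Downward induction on $\ell$ completes the proof.\qed

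\section{Proofs for Section~\ref{sec:relu}}

Here $\sigma=\relu$. In the bias-free setting, read ``linear'' for ``affine'' and take all PL maps positively homogeneous, with cones as pieces. Each construction below preserves these classes.

We use the following standard facts \citep[Chapter~2]{bochnak1998}. A set defined by a first-order formula over the ordered field $\R$ is semialgebraic; this covers surjectivity of a ReLU block and equality of two ReLU networks of fixed sizes. A semialgebraic set has positive measure exactly when it has full dimension, and exactly when it has non-empty interior. Semialgebraic maps do not increase dimension. If all fibres of such a map have dimension at most $r$, the dimension of its domain exceeds that of its image by at most $r$.

\subsection{Width $2d$}

The first part of the next lemma is the argument behind the injectivity bound of \citet{puthawala2022}.

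\begin{lemma}\label{lem:2d}
A plain network whose first block has width less than $2d$ is constant on some segment of positive length. Every bend and every affine map of $\R^d$ is a plain block of width $2d$.
\end{lemma}

\begin{proof}
Choose $z$ orthogonal to none of the non-zero rows $v_j^\top$ of the first matrix $\Vup$. Replacing $z$ by $-z$ if necessary, fewer than $d$ rows have $v_j^\top z>0$. Near $rz$, for large $r$, the first block is therefore affine of rank less than $d$. This proves the first claim.

For the second, let $A$ be an invertible affine map. Every affine function of $x$ is an affine function of $\sigma(Ax)-\sigma(-Ax)=Ax$. For a bend, choose $A$ with first coordinate $w^\top x+b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}(i)]
The linear parts of the affine pieces of a residual block are among its matrices $J_S$, and almost everywhere these are all invertible. Then every $f_\ell$ is finite-to-one, and so is $F$. Apply Lemma~\ref{lem:2d}.
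\end{proof}

\subsection{Proof of Theorem~\ref{thm:factor}}

The inverse of a bend is the bend with $a$ replaced by $-a/(1+w^\top a)$. So the finite compositions of bends and invertible affine maps form a group $\cG$. Write points of $\R^d$ as $(z,y)\in\R\times\R^{d-1}$.

\begin{lemma}\label{lem:shear}
For every PL function $\psi:\R^{d-1}\to\R$, the shear $(z,y)\mapsto(z+\psi(y),y)$ lies in $\cG$.
\end{lemma}

\begin{proof}
The functions $\psi$ whose shear lies in $\cG$ form a vector space: compose shears to add, and conjugate by a scaling of $z$ to multiply by a scalar. This space contains the affine functions and is invariant under invertible affine changes of $y$. Every PL function is a difference of two convex ones, since it becomes convex after adding a large multiple of the sum of the distances to the hyperplanes bounding its pieces. So it suffices to treat $\psi=\max(\lambda_0,\dots,\lambda_m)$ with affine $\lambda_i$. We use induction on $m$, the case $m=0$ being clear.

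If the gradients of the $\lambda_i$ are affinely dependent, we shorten the maximum as in \citet{wang2005}. There are reals $\gamma_i$, not all zero, with $\sum\gamma_i=0$ and $\sum\gamma_i\lambda_i$ constant. After a change of sign, the constant is at most $0$. Put $I=\{i:\gamma_i>0\}$ and $\chi=\max_{i\notin I}\lambda_i$. Then $\min_{i\in I}\lambda_i\le\chi$ everywhere, so inclusion--exclusion gives
\[
\chi=\min_{i\in I}\max(\chi,\lambda_i)=\sum_{\emptyset\ne I'\subseteq I}(-1)^{|I'|+1}\max\Bigl(\chi,\max_{i\in I'}\lambda_i\Bigr).
\]
The term $I'=I$ is $\pm\psi$. The other terms, and $\chi$ itself, are maxima of fewer functions, so induction applies.

If the gradients are affinely independent, then $m\le d-1$. After subtracting $\lambda_0$ and changing coordinates, $\psi=\max(0,y_1,\dots,y_m)$. For $2\le j\le m$, the map that replaces $(y_1,y_j)$ by
\[
\bigl(\max(y_1,y_j),\,y_j-y_1\bigr)=\bigl(y_1+\sigma(y_j-y_1),\,y_j-y_1\bigr)
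\]
is a linear map followed by a bend. The composition $T\in\cG$ of these maps fixes $z$, acts on $y$ independently of $z$, and places $\max(y_1,\dots,y_m)$ in the coordinate $y_1$. With the bend $B(z,y)=(z+\sigma(y_1),y)$, the required shear is $T^{-1}\circ B\circ T$.
\end{proof}

\begin{lemma}\label{lem:fibre}
Let $\varphi:\R^d\to\R$ be PL with $\partial_z\varphi>0$ on each full-dimensional piece. Then $(z,y)\mapsto(\varphi(z,y),y)$ lies in $\cG$.
\end{lemma}

\begin{proof}
Choose a finite hyperplane arrangement on whose cells $\varphi$ is affine. Some of the hyperplanes are graphs $z=\lambda_i(y)$, $1\le i\le m$, and the others are parallel to the $z$-axis. Two affine functions that agree on a hyperplane of the second kind have the same $z$-slope. So, for each $S\subseteq\{1,\dots,m\}$, the slope $\partial_z\varphi$ is constant on the convex region
\[
R_S=\{(z,y):z>\lambda_i(y)\text{ for }i\in S,\ z<\lambda_i(y)\text{ for }i\notin S\}.
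\]
List all subsets as $S_0=\emptyset,S_1,\dots,S_n$ in order of non-decreasing size. Let $\kappa_r>0$ be the slope on $R_{S_r}$, with $\kappa_r=1$ if this region is empty. Define PL functions
\[
\tau_j(y)=\min_{k\ge j}\ \max_{i\in S_k}\lambda_i(y),\qquad1\le j\le n,
\]
so that $\tau_1\le\dots\le\tau_n$. On $R_{S_r}$ we have $z>\tau_j(y)$ exactly when $S_k\subseteq S_r$ for some $k\ge j$, that is, exactly when $j\le r$. Hence the PL function
\[
\varphi(z,y)-\kappa_0z-\sum_{j=1}^n(\kappa_j-\kappa_{j-1})\,\sigma\bigl(z-\tau_j(y)\bigr)
\]
has zero $z$-derivative almost everywhere. It is therefore a PL function $\psi(y)$ of $y$ alone. Put
\[
\varphi_r(z,y)=\kappa_0z+\psi(y)+\sum_{j=1}^r(\kappa_j-\kappa_{j-1})\,\sigma\bigl(z-\tau_j(y)\bigr),
\]
so that $\varphi_n=\varphi$. The map $(\varphi_0,y)$ lies in $\cG$ by Lemma~\ref{lem:shear}.

Because the $\tau_j$ are ordered, $\varphi_{r-1}(\cdot,y)$ is strictly increasing and has slope $\kappa_{r-1}$ to the right of $\tau_r(y)$. With $\chi_r(y)=\varphi_{r-1}(\tau_r(y),y)$, this gives
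\[
\varphi_r=\varphi_{r-1}+\Bigl(\frac{\kappa_r}{\kappa_{r-1}}-1\Bigr)\,\sigma\bigl(\varphi_{r-1}-\chi_r(y)\bigr).
\]
So $(\varphi_r,y)$ is $(\varphi_{r-1},y)$ followed by the bend $(z,y)\mapsto(z+(\kappa_r/\kappa_{r-1}-1)\sigma(z),y)$ conjugated by the shear of $\chi_r$. Lemma~\ref{lem:shear} and induction on $r$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
We use the classical device of changing one coordinate at a time. Let $\Pi_j$ be the orthogonal projector onto the first $j$ coordinates and put $g_j=\id+\Pi_j\circ(g-\id)$, so that $g_0=\id$ and $g_d=g$. Since $\Lip(g_j-\id)<1$, the contraction principle shows that $g_j$ is a homeomorphism. Its affine pieces have positive determinant, and its inverse is PL.

The map $g_j\circ g_{j-1}^{-1}$ changes only coordinate $j$. Its slope in that coordinate equals its Jacobian determinant, which is positive. By Lemma~\ref{lem:fibre} it lies in $\cG$, and hence $g\in\cG$. Since $g$ is injective, Lemma~\ref{lem:2d} shows that the least width is $2d$.
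\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}(ii)}

Let $e_j$ be the $j$-th unit vector. The \emph{fold} $\phi_j(x)=x+2e_j\,\sigma(-x_j)$ replaces $x_j$ by $|x_j|$. It is a plain block of width $2d$, being linear in $\sigma(x)$ and $\sigma(-x)$.

\begin{lemma}\label{lem:fold}
If $E:\R^d\to\R^d$ is PL with $\Lip(E)<1/3$, then $\phi_j+E=P\circ\phi_j\circ Q$ for some $P,Q\in\cG$.
\end{lemma}

\begin{proof}
Let $\kappa=\Lip(E)$ and let $R$ be the reflection in the hyperplane $x_j=0$. Put $P=\id+E$ and $G=P^{-1}\circ(\id+E\circ R)$. Then $G$ is PL, fixes that hyperplane pointwise, and has $\Lip(G)\le(1+\kappa)/(1-\kappa)$. From $G-\id=E\circ R-E\circ G$ we get
\[
\Lip(G-\id)\le\frac{2\kappa}{1-\kappa}<1.
\]
In particular $\|G(x)-x\|\le|x_j|$, so $G$ maps the half-space $x_j\ge0$ into itself.

Define $Q=\id$ on $x_j\ge0$ and $Q=R\circ G\circ R$ on $x_j\le0$. The two definitions agree on the hyperplane, so $Q$ is PL with $\Lip(Q-\id)<1$. For $x_j\ge0$ we have $P(\phi_j(Q(x)))=x+E(x)$. For $x_j\le0$ we have $\phi_j(Q(x))=G(Rx)$, and so $P(\phi_j(Q(x)))=Rx+E(x)$. In both cases the value is $\phi_j(x)+E(x)$. Theorem~\ref{thm:factor} gives $P,Q\in\cG$.
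\end{proof}

\emph{The first $d$ blocks.} For $j\le d$, choose base parameters for which $f_j=\phi_j$: take $w_1=-e_j$ and $a_1=2e_j$, and set all other weights and biases to zero. For nearby parameters, let $A$ be the affine map that changes only coordinate $j$ and satisfies $w_1^\top A(x)+b_1=-x_j$. It is invertible, and its coefficients tend to those of the identity as the parameters tend to the base point. Then
\[
f_j(A(x))-\phi_j(x)=\bigl(A(x)-x\bigr)+(a_1-2e_j)\,\sigma(-x_j)+\sum_{i\ge2}a_i\,\sigma\bigl(w_i^\top A(x)+b_i\bigr)+c,
\]
and the Lipschitz constant of the right side tends to zero. By Lemmas~\ref{lem:fold} and~\ref{lem:2d}, there is an open ball $\Omega$ around the base point of the first $d$ blocks on which $F_d$ is always computed by some plain network of width $2d$.

At the base point, $F_d(x)$ is the vector $|x|$ of absolute values. As the parameters tend to it, $\sup_x\|f_j(x)-\phi_j(x)\|/(1+\|x\|)\to0$. Each $\phi_j$ is $1$-Lipschitz and preserves norms. So, with $\delta=1/(4\sqrt d+2)$, we may shrink $\Omega$ until
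\begin{equation}\label{eq:orthant}
\bigl\|F_d(x)-|x|\bigr\|\le\delta\,(\|x\|+1)\qquad\text{for all }x.
\end{equation}
In the bias-free setting, homogeneity improves the right side to $\delta\|x\|$.

\emph{A uniform depth.} Let $\Omega_K\subseteq\Omega$ be the set on which $F_d$ is computed by $K$ plain blocks of width $2d$. These countably many semialgebraic sets cover $\Omega$. So one of them, say $\Omega_{K_0}$, has positive measure and contains a non-empty open set $\Omega'$. Put $L_0=\max(K_0,d)$.

\emph{The remaining blocks.} Let $L\ge L_0$ and take the first $d$ blocks in $\Omega'$. In every later block require $\|w_i+\mathbf1\|<1/2$ for all $i$, where $\mathbf1=(1,\dots,1)^\top$. In the biased setting require also $b_i<-1$ and $\|c\|<\delta/L$. These conditions define a non-empty open subset of $\Theta$.

Since $\mathbf1^\top|x|\ge\|x\|$, each such row has $w_i^\top|x|\le-\|x\|/2$, and also $\delta\|w_i\|\le1/4$. In the biased setting, for any $\bar c$ with $\|\bar c\|\le\delta$, inequality \eqref{eq:orthant} gives
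\[
w_i^\top\bigl(F_d(x)+\bar c\bigr)+b_i\le-\tfrac12\|x\|+\tfrac14(\|x\|+2)-1<0.
\]
In the bias-free setting it gives $w_i^\top F_d(x)\le-\|x\|/4\le0$. By induction over the later blocks, their neurons all output zero. So $F$ is $F_d$ plus the sum of their output biases.

Take the plain network of depth $K_0$ for $F_d$, add this constant to its output bias, and append $L-K_0$ identity blocks. The result computes $F$ with depth $L$ and width $2d$.\qed

\subsection{Proof of Proposition~\ref{prop:onto}}

Write $J^{(\ell)}_S$ for the matrices $J_S$ of block $\ell$. Let $\Theta^\circ$ be the semialgebraic set of parameters for which $f_1,\dots,f_{L-1}$ are surjective and the following hold.
\begin{enumerate}
\item[(a)] Every $J^{(\ell)}_S$ is invertible and every $a_t$ is non-zero.
\item[(b)] For distinct neurons $t$ and $s$ in blocks $m\le\ell$ respectively, and all sets $S_m,\dots,S_{\ell-1}$, the row vectors $w_t^\top$ and $w_s^\top J^{(\ell-1)}_{S_{\ell-1}}\cdots J^{(m)}_{S_m}$ are linearly independent. The product is $I_d$ if $m=\ell$.
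\end{enumerate}
Conditions (a) and (b) fail only on a null set. For (b), a $2\times2$ minor of the two rows is a non-zero polynomial, as one sees by setting every $\Wdn$ to zero.

The next lemma reads the first block off the creases of $F$, in the spirit of \citet{rolnick2020}.

\begin{lemma}\label{lem:finite}
Only finitely many $\theta\in\Theta^\circ$ have a given function $F$, given row norms $\|w_t\|$, and given output biases in blocks $1,\dots,L-1$.
\end{lemma}

\begin{proof}
Let $i$ be a neuron of the first block. By (b), the zero set of any other pre-activation lies in finitely many hyperplanes, none parallel to $P_i=\{w_i^\top x+b_i=0\}$. So at almost every point of $P_i$ all other pre-activations are non-zero. By (a), near such a point $F$ is $f_1$ followed by an invertible affine map, and $F$ is not differentiable at the point. The non-differentiability set of $F$ lies in finitely many hyperplanes, so $P_i$ is one of them. Given the row norms, this leaves finitely many choices for $(\Wup,b)$ in the first block.

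Suppose $\theta,\tilde\theta\in\Theta^\circ$ share the given data and make the same choice. Consider two adjacent regions of the arrangement $\{P_i\}$, with active sets $S$ and $S'=S\cup\{i\}$. Comparing the Jacobians of $F$ on the two sides of a generic point of their common facet gives $\tilde J_SJ_S^{-1}=\tilde J_{S'}J_{S'}^{-1}$. The adjacency graph of the regions is connected, so one matrix $C$ satisfies $\tilde J_S=CJ_S$ for all regions.

Subtracting these equations across a facet in $P_i$ gives $\tilde a_i=Ca_i$ for every $i$. Then $\tilde J_S=CJ_S$ reduces to $I_d=C$. So the first $\Wdn$ is determined. The first output bias is given if $L>1$ and is determined by $F$ if $L=1$. Thus there are finitely many choices for the first block.

If $L>1$, then for each choice the surjectivity of $f_1$ determines $f_L\circ\cdots\circ f_2$. The remaining blocks inherit the hypotheses, and induction on $L$ applies.
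\end{proof}

Let $\beta=1$ in the biased setting and $\beta=0$ otherwise, and put $\nu=2d-1+\beta$. Then $\dim\Theta=LN(\nu+1)+\beta Ld$. By Lemma~\ref{lem:finite}, the parameters in $\Theta^\circ$ with a given function form a set of dimension at most $LN+\beta(L-1)d$.

Fix $K$ and $M_1,\dots,M_K$, and suppose a plain network with these widths computes $F$ for some $\theta\in\Theta^\circ$. We normalize its blocks in the order $k=1,\dots,K$, keeping the function and the widths. A neuron with a zero row contributes a constant, so we move that constant to the output bias and replace the neuron by one with a unit row and a zero column. We rescale the other neurons so that their rows are unit vectors. The matrix $\Vdn$ has rank $d$, because $F$ has an invertible affine piece. If $k<K$, an invertible affine change of the output of block $k$, undone at the input of block $k+1$, makes the output bias zero and turns $d$ columns of $\Vdn$ into $e_1,\dots,e_d$.

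The normalized parameters form a semialgebraic set $\Lambda$ with
\[
\dim\Lambda\le\nu\sum_kM_k-(K-1)d^2+\beta d.
\]
The pairs in $\Theta^\circ\times\Lambda$ that compute the same function form a semialgebraic set of dimension at most $\dim\Lambda+LN+\beta(L-1)d$. Its projection to $\Theta$ is a null set unless this number is at least $\dim\Theta$, that is, unless
\[
\sum_kM_k\ge LN+\frac{(K-1)d^2}{\nu}.
\]
Since $\nu\le2d$, and there are only countably many tuples $(K,M_1,\dots,M_K)$, the proposition follows.\qed

\end{document}
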